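# REMOVAL OF CONTROL BOUNDS AND CONDENSATION IN FOKKER–PLANCK ENSEMBLE OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fokker–Planck ensemble optimal control problems with a space-time $H^1$-cost of the control are known to be solvable under pointwise control bounds. For bounded running and terminal costs that do not depend on the control, it is shown that the bounds can be removed for all data if and only if the space dimension $n$ is at most three. For $n\le3$, optimal controls are bounded independently of any constant box constraint containing zero. This follows from an estimate of Moser–Trudinger type for the density, whose order of growth is sharp for $n=3$. For every $n\ge4$, a continuous terminal cost is constructed for which every minimizing sequence condenses most of the ensemble into a Dirac mass. For $n\ge5$, a Dirac mass that persists in time is obtained in the unit cube, with a linear running cost, a sign constraint on the control and a small control weight.

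**Mathematics Subject Classification.** 35Q84, 35Q93, 49J20, 49N60.

**Keywords and phrases:** Fokker–Planck equation, ensemble optimal control, minimum attention, critical dimension, nonexistence, concentration.

## 1. Introduction

This paper determines the dimensions in which pointwise control bounds are needed in the optimal control of ensembles of diffusion processes. In the approach of Brockett [6, 7], one feedback law acts on the whole ensemble. Its performance is measured by expected values, and the effort of implementing it by its derivatives in time and space.

Körner and Borzì [13] analysed such problems for the Fokker–Planck (FP) equation with an $H^1$-cost and box constraints; see also [12]. They proved existence of optimal controls and studied second-order conditions for $n\le3$, following the work of Aronna and Tröltzsch [2] on controls that depend only on time. Boundedness of the control in space is also assumed in [9]. In a related setting, Lee [15] augments a minimum-attention functional so that the controls lie in $L^{q_0}$, $q_0>8$, in order to obtain regular solutions. We ask whether the $H^1$-cost alone is sufficient.

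The probability density function (PDF) $p$ of a reflected diffusion in $\Omega\subset\mathbb R^n$ with drift $B[u]=Mu+c$ satisfies

$$\partial_tp+\operatorname{div}(B[u]\,p)-\sum_{i,j=1}^n\partial^2_{x_ix_j}(a_{ij}\,p)=0,\qquad p(0)=p_0, \tag{1.1}$$

with zero flux through $\partial\Omega$. We write $p=G(u)$ and minimize

$$\hat J(u)=F(u)+\frac\gamma2\|u\|_{H^1(\Omega_T)}^2,\qquad F(u)=\int_{\Omega_T}\beta\,p\,\mathrm dt\,\mathrm dx+\int_\Omega\mathcal T\,p(T)\,\mathrm dx. \tag{1.2}$$

This is the functional (5.1) of [13] with $\alpha=0$ and bounded $\beta,\mathcal T$. It is bounded from below and coercive in $H^1$ in every dimension. Nevertheless, its behaviour changes between $n=3$ and $n=4$.

For $n\le3$ and $s<\infty$, we prove

$$\sup_t\|p(t)\|_{L^s}\le C\exp\big(C\|u\|_{H^1}^2\big).$$

We deduce that an optimal control exists without constraints, and that sufficiently wide constant bounds are inactive at every global minimizer.

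Our examples use $\partial_tp+\operatorname{div}(up)=\Delta p$ in a convex domain. The least squared $H^1$-norm needed to gather a fixed fraction of the ensemble in a ball of radius $r$ is of order $\log(1/r)$ for $n=3$. It stays bounded as $r\to0$ for $n\ge4$.

That concentration is affordable does not mean that it is optimal, and our main results show that it can be. For $n\ge4$, we construct a continuous terminal cost for which all minimizing sequences develop a Dirac mass. For $n\ge5$, this happens with $\Omega=(0,1)^n$, $\beta=x_1+\dots+x_n$, the sole constraint $u_i\le0$, and small $\gamma$. In both cases no optimal control exists, and the optimal densities provided by [13] blow up as the bounds are relaxed.

Dimension three is critical because $H^1(\Omega_T)\subset C([0,T];L^3(\Omega))$. The estimates of Röckner and Zhao [17] for general drifts in this class depend on a splitting of the drift into a small part and a more regular part. Estimates of Aleksandrov type that depend only on the $L^n$-norm of a time-independent majorant are given in [8, 14]. Here we need high integrability of the density, uniformly on bounded subsets of $H^1$.

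Loss of integrability for prescribed supercritical drifts is shown in [4], and trapping by the field $-Kx/|x|^2$ is well known [3]. To our knowledge, condensation forced by optimality in (1.2) has not been shown before.

The paper is organized as follows. Section 2 collects basic facts on the state and adjoint problems. Section 3 contains the density estimate, which is applied in Section 4 to remove the bounds for $n\le3$. Section 5 determines the cost of concentration. Sections 6 and 7 present the examples for $n\ge4$ and $n\ge5$, and Section 8 concludes.

### Notation and general assumptions

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $\Omega_T=(0,T)\times\Omega$ and $\gamma>0$. The matrix $a\in W^{1,\infty}(\Omega_T)^{n\times n}$ is symmetric, with $a\xi\cdot\xi\ge\theta|\xi|^2$ for some $\theta>0$. We assume

$$M\in L^\infty(\Omega_T)^{n\times m},\quad c\in L^\infty(\Omega_T)^n,\quad\beta\in L^\infty(\Omega_T),\quad\mathcal T,\,p_0\in L^\infty(\Omega),$$

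where $p_0$ is a PDF. By the *model case* we mean $m=n$, $a=M=I$ and $c=0$.

We write $\nabla$ for the spatial gradient and $\mathrm D=(\partial_t,\nabla)$. The norm $\|u\|_{H^1}^2=\|u\|_2^2+\|\mathrm Du\|_2^2$ is taken on $\Omega_T$ unless another set is indicated. Further,

$$W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)').$$

As in [13], the control space is $U=(H^1\cap L^\infty(\Omega_T))^m$. For $\ell_\pm\in[0,\infty]$, let

$$U(\ell_-,\ell_+)=\{u\in U:\ -\ell_-\le u_i\le\ell_+\ \text{a.e.},\ i=1,\dots,m\}.$$

Constants $C$ never depend on $\ell_\pm$. Weak convergence of measures refers to continuous test functions on $\overline\Omega$ or $\overline{\Omega_T}$.

## 2. The Fokker–Planck problem and its adjoint

For $u\in U$, put $b_i=B[u]_i-\sum_j\partial_{x_j}a_{ij}$. The state $p=G(u)$ and the adjoint state $q$ are defined by

$$\langle\dot p,\psi\rangle+\int_\Omega(a\nabla p-p\,b)\cdot\nabla\psi\,\mathrm dx=0,\qquad p(0)=p_0, \tag{2.1}$$

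$$-\langle\dot q,\psi\rangle+\int_\Omega(a\nabla\psi-\psi\,b)\cdot\nabla q\,\mathrm dx=\int_\Omega\beta\psi\,\mathrm dx,\qquad q(T)=\mathcal T, \tag{2.2}$$

for all $\psi\in H^1(\Omega)$ and a.e. $t$.

We use the following standard facts; see Theorem 2.3, Corollary 2.4, Section 4 and Theorem 6.2 of [13]. Both problems have unique solutions in $W(0,T)\subset C([0,T];L^2(\Omega))$, and every $p(t)$ is a PDF. The map $G:L^\infty(\Omega_T)^m\to W(0,T)$ is continuous and bounded on bounded sets. In particular,

$$|F(u)|\le q_\infty:=T\|\beta\|_\infty+\|\mathcal T\|_\infty.$$

The next lemma is also standard. Part a) contains the cost-difference formula of policy iteration.

**Lemma 2.1.**

*a) Let $u,u'\in U$ and let $q$ be the adjoint state of $u$. Then $|q|\le q_\infty$ and*

$$F(u')-F(u)=\int_{\Omega_T}G(u')\,M(u'-u)\cdot\nabla q\,\mathrm dt\,\mathrm dx. \tag{2.3}$$

*b) If $\ell_\pm<\infty$, then $\hat J$ has a minimizer in $U(\ell_-,\ell_+)$.*

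*c) For any $\ell_\pm\in[0,\infty]$, a minimizer $u$ with state $p$ and adjoint state $q$ satisfies $\|u\|_{H^1}^2\le4q_\infty/\gamma$ and*

$$\int_{\Omega_T}p\,M(u'-u)\cdot\nabla q\,\mathrm dt\,\mathrm dx+\gamma\langle u,u'-u\rangle_{H^1}\ge0,\qquad u'\in U(\ell_-,\ell_+). \tag{2.4}$$

*Proof.* With $p'=G(u')$, equations (2.1) and (2.2) give

$$\frac{\mathrm d}{\mathrm dt}\int_\Omega p'q\,\mathrm dx=\int_\Omega p'\big(M(u'-u)\cdot\nabla q-\beta\big)\,\mathrm dx.$$

Integrating and subtracting the case $u'=u$ proves (2.3). Taking $u'=u$ and starting $p'$ at time $t$ from an arbitrary bounded PDF proves $|q(t)|\le q_\infty$.

If $u_k\to u$ in $L^2$ and $(u_k)$ is bounded in $L^\infty$, then $|u_k-u||\nabla q|\to0$ in $L^2$. Hence $F(u_k)\to F(u)$ by (2.3), and the direct method gives b).

The bound in c) follows from $\hat J(u)\le\hat J(0)$. Inequality (2.4) follows from (2.3) along the segment from $u$ to $u'$. □

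## 3. Density estimates in dimension $n\le3$

In this section, we estimate the state in terms of $\|u\|_{H^1}$ alone. For $n=3$, define the nondecreasing function

$$\Gamma(\sigma)=\operatorname*{ess\,sup}_{t}\ \sup_{E\subset\Omega,\ |E|\le\sigma}\int_E|b(t,x)|^2\,\mathrm dx.$$

The scale-invariant quantity $\sigma^{-1/3}\Gamma(\sigma)$ measures the strength of the drift on sets of volume $\sigma$. Because the cost includes $\partial_tu$, these strengths are summable over dyadic scales, even if they are attained at different times.

**Lemma 3.1.** *Let $n=3$ and $u\in U$. Then*

$$\int_0^1\Gamma(\sigma)\,\sigma^{-4/3}\,\mathrm d\sigma\le C\big(1+\|u\|_{H^1}^2\big).$$

*Proof.* Extend $u$ to $H^1(\mathbb R^4)^m$ by a bounded extension operator. Write $u=\sum_{j\ge0}u^j$ by restricting the spatial Fourier transform to $|\xi|\le1$ for $j=0$, and to $2^{j-1}<|\xi|\le2^j$ for $j\ge1$. With $\eta_j=\|u^j\|_{H^1(\mathbb R^4)}$, we have $\sum_j\eta_j^2\le C\|u\|_{H^1}^2$. For every $t$,

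$$\|u^j(t)\|_2^2\le2\|u^j\|_{L^2(\mathbb R^4)}\|\partial_tu^j\|_{L^2(\mathbb R^4)}\le C2^{-j}\eta_j^2.$$

The Cauchy–Schwarz inequality in $\xi$ then gives $\|u^j(t)\|_\infty\le C2^j\eta_j$. Thus, for $|E|\le8^{-i}$,

$$\|u^j(t)\|_{L^2(E)}\le C\min\{2^{-j/2},2^{j-3i/2}\}\,\eta_j.$$

Since $|b|\le C(1+|u|)$, it follows that

$$2^{i/2}\,\Gamma(8^{-i})^{1/2}\le C2^{-i}+C\sum_j2^{-|i-j|/2}\eta_j.$$

Young's inequality for sequences yields $\sum_{i\ge0}2^i\Gamma(8^{-i})\le C(1+\|u\|_{H^1}^2)$, which implies the claim. □

The following proof combines De Giorgi's isoperimetric argument with a discrete comparison of concentrations, in the spirit of symmetrization methods [1].

**Theorem 3.2.** *Let $n\le3$ and $1\le s<\infty$. There is a constant $C$, depending only on $s,\Omega,T,a,M,c$ and $\|p_0\|_\infty$, such that*

$$\max_{t\in[0,T]}\|G(u)(t)\|_{L^s(\Omega)}\le C\exp\big(C\|u\|_{H^1}^2\big),\qquad u\in U. \tag{3.1}$$

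*Proof.* We may assume $s\ge2$. We may also assume $n=3$. Otherwise, we pass to $\Omega\times(0,1)^{3-n}$, with unit diffusion, zero drift and constant extension in the new variables. Put $p=G(u)$ and $\Lambda=1+\|u\|_{H^1}^2$.

**Step 1: A sequence of volumes.** Let $A\ge1$ be a constant, to be fixed in Step 3 independently of $u$. Set $\sigma_0=\frac14\min\{1,|\Omega|\}$ and define

$$\varepsilon_j=\frac{\Gamma(2\sigma_j)}{\sigma_j^{1/3}},\qquad\delta_j=\frac1{20(1+A\varepsilon_j)},\qquad\sigma_{j+1}=(1-\delta_j)\sigma_j.$$

By Lemma 3.1,

$$\sum_j\delta_j\varepsilon_j=\sum_j(\sigma_j-\sigma_{j+1})\frac{\Gamma(2\sigma_j)}{\sigma_j^{4/3}}\le\int_0^{\sigma_0}\frac{\Gamma(4\sigma)}{\sigma^{4/3}}\,\mathrm d\sigma\le C\Lambda.$$

Since $\delta_j=\frac1{20}-A\delta_j\varepsilon_j$, we obtain

$$\sigma_j\le\sigma_0\,e^{CA\Lambda}e^{-j/20}. \tag{3.2}$$

Let $j\ge2$ and $j-2\le i\le j$. Then $\sigma_j\le\sigma_i\le\frac98\sigma_j$, so $\varepsilon_i\ge\varepsilon_j/2$ and $\delta_i\le2\delta_j$. Consequently,

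$$h_j:=\max_{j-2\le i\le j}(\sigma_i-\sigma_{i+1})\le\min\{3\delta_j,\tfrac1{16}\}\,\sigma_j. \tag{3.3}$$

**Step 2: A barrier for the tails of $p$.** Let $\lambda=e^{1/(20(s+1))}<2$ and $k_j=k_0\lambda^j$. Here $k_0\ge\|p_0\|_\infty$ is fixed with $(\lambda-1)k_0\sigma_0\ge2$. Define

$$\nu_t(k)=|\{p(t)>k\}|,\qquad\omega_t(k)=\int_\Omega(p(t)-k)_+\,\mathrm dx,\qquad y_j(t)=\frac1{k_{j+1}-k_j}\int_{k_j}^{k_{j+1}}\omega_t(k)\,\mathrm dk.$$

With $w_j=(\lambda-1)(k_j+k_{j+1})/2$, set

$$d_j(t):=\frac{y_j(t)-y_{j+1}(t)}{w_j}=\frac1{w_j(k_{j+1}-k_j)}\int_{k_j}^{k_{j+1}}\!\int_k^{\lambda k}\nu_t(l)\,\mathrm dl\,\mathrm dk.$$

Thus $d_j$ is an average of $\nu_t$ over $[k_j,k_{j+2}]$, and $d_{j+1}$ is the same average of $\nu_t(\lambda\,\cdot)$. The functions $d_j$ are continuous in $t$, and

$$d_{j+1}\le d_j,\qquad\nu_t(k_{j+2})\le d_j(t)\le\nu_t(k_j). \tag{3.4}$$

We claim that, for every $\eta>0$,

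$$y_j(t)<Y_j:=\eta+\sum_{i\ge j}w_i\sigma_i,\qquad j\ge0,\ t\in[0,T]. \tag{3.5}$$

The series converges by (3.2). The claim holds at $t=0$, where $y_j=0$. It holds for $j=0,1$, since $y_j\le1<w_1\sigma_1$. It also holds for all large $j$, since $y_j\le\max_t\|p(t)\|_2^2/k_j$.

If (3.5) fails, there is therefore a first time $t^*>0$ at which $y_j=Y_j$ for some $j\ge2$. At this time, $y_i\le Y_i$ for all $i$. The indices $j\pm1$ give

$$\sigma_j\le d_j\le d_{j-1}\le\sigma_{j-1}.$$

The indices $j\pm2$ then give

$$w_{j+1}(\sigma_{j+1}-d_{j+1})\le w_j(d_j-\sigma_j)\le w_jh_j,$$

$$w_{j-2}(d_{j-2}-\sigma_{j-2})\le w_{j-1}(\sigma_{j-1}-d_{j-1})\le w_{j-1}h_j.$$

Since $w_{i+1}=\lambda w_i$, we have $d_{j+1}\ge\sigma_j-2h_j$ and $d_{j-2}\le\sigma_j+4h_j$ at $t^*$. By continuity and (3.4), for all $t$ near $t^*$,

$$\sigma_j-3h_j\le\nu_t(k_{j+1})\le\nu_t(k_j)\le\sigma_j+5h_j. \tag{3.6}$$

**Step 3: The barrier cannot be reached.** For such $t$, let $f=\min\{(p-k_j)_+,k_{j+1}-k_j\}$. By (3.3) and (3.6),

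$$\nu_t(k_{j+1})\ge\sigma_j/2,\qquad\nu_t(k_j)\le2\sigma_j\le|\Omega|/2,\qquad\nu_t(k_j)-\nu_t(k_{j+1})\le24\delta_j\sigma_j.$$

The Sobolev–Poincaré inequality for functions vanishing on at least half of $\Omega$ gives, for a.e. such $t$,

$$(\lambda-1)k_j(\sigma_j/2)^{2/3}\le\|f\|_{3/2}\le C\|\nabla f\|_1\le C(\delta_j\sigma_j)^{1/2}\|\nabla f\|_2.$$

We test (2.1) with $f$ and use the chain rule in $W(0,T)$. This shows that $y_j$ is absolutely continuous and

$$\begin{aligned}(k_{j+1}-k_j)\,\dot y_j&\le-\frac\theta2\|\nabla f\|_2^2+\frac{2k_j^2}\theta\,\Gamma(2\sigma_j)\\&\le k_j^2\sigma_j^{1/3}\Big(-c_0(1+A\varepsilon_j)+\frac2\theta\,\varepsilon_j\Big),\end{aligned}$$

where $c_0>0$ depends only on $\theta,s$ and $\Omega$. Fix $A\ge2/(\theta c_0)$. Then $\dot y_j<0$ a.e. near $t^*$. This contradicts the choice of $t^*$ and proves (3.5).

**Step 4: Conclusion.** Letting $\eta\to0$ and using (3.2), we find

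$$\omega_t(k_{j+1})\le y_j(t)\le Ce^{C\Lambda}\lambda^{-sj}.$$

Hence $\omega_t(k)\le\min\{1,Ce^{C\Lambda}k^{-s}\}$ for $k>0$. The identity $\|p(t)\|_s^s=s(s-1)\int_0^\infty k^{s-2}\omega_t(k)\,\mathrm dk$ yields (3.1). □

## 4. Optimal controls without bounds

Next, we combine Theorem 3.2 with the first-order condition. Since $\mathcal T$ is merely bounded, we use a weighted estimate for $\nabla q$ in place of higher integrability.

**Lemma 4.1.** *Let $n\le3$, let $u\in U$ with $\|u\|_{H^1}\le R$, and let $q$ be its adjoint state. Then*

$$\|w\nabla q\|_{L^2(\Omega_T)}\le C(R)\,\|w\|_{H^1},\qquad w\in H^1(\Omega_T).$$

*Proof.* By density and Fatou's lemma, we may assume $w\in C^\infty(\overline{\Omega_T})$. We test (2.2) with $w^2q$ and use

$$\int_0^T\langle\dot q,w^2q\rangle\,\mathrm dt=\frac12\Big[\int_\Omega w^2q^2\,\mathrm dx\Big]_0^T-\int_{\Omega_T}w\,\partial_tw\,q^2\,\mathrm dt\,\mathrm dx.$$

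The bound $|q|\le q_\infty$ and the trace inequality give

$$\theta\|w\nabla q\|_2^2\le C\|w\|_{H^1}^2+C\|w\nabla q\|_2\big(\|\nabla w\|_2+\|b\|_4\|w\|_4\big).$$

Since $H^1(\Omega_T)\subset L^4(\Omega_T)$ for $n\le3$, the claim follows. □

**Theorem 4.2.** *Let $n\le3$. There is $L_0<\infty$, depending only on the data in the general assumptions, with the following property. For all $\ell_\pm\in[0,\infty]$, the functional $\hat J$ has a minimizer in $U(\ell_-,\ell_+)$, and every minimizer satisfies $|u_i|\le L_0$ a.e. for $i=1,\dots,m$.*

*Proof.* **Step 1: The bound.** Let $u$ be a minimizer. By Lemma 2.1 c) and Theorem 3.2, we have $\|u\|_{H^1}+\|p\|_{L^8(\Omega_T)}\le C$.

Fix $i$ and $k\ge0$, and put $w=(|u_i|-k)_+$ and $\varphi(k)=|\{|u_i|>k\}|$. Truncating $u_i$ to $[-k,k]$ gives an admissible control $u'$ with $\langle u,u-u'\rangle_{H^1}\ge\|w\|_{H^1}^2$. By (2.4), Hölder's inequality and Lemma 4.1,

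$$\gamma\|w\|_{H^1}^2\le C\int_{\Omega_T}p\,w\,|\nabla q|\,\mathrm dt\,\mathrm dx\le C\|p\|_8\,\varphi(k)^{3/8}\,\|w\|_{H^1}.$$

Thus $\|w\|_4\le C\varphi(k)^{3/8}$, and so

$$\varphi(l)\le C_0(l-k)^{-4}\varphi(k)^{3/2},\qquad l>k\ge0.$$

By Stampacchia's lemma [11, Chap. II, Lem. B.1], a nonnegative nonincreasing function with this property vanishes at every $l$ with $l^4\ge2^{12}C_0\varphi(0)^{1/2}$. Since $\varphi(0)\le|\Omega_T|$, this determines $L_0$.

**Step 2: Existence.** For finite $L$, Lemma 2.1 b) provides a minimizer in $U(\min\{\ell_-,L\},\min\{\ell_+,L\})$. By Step 1, the minimal value is the same for all $L\ge L_0$. These sets exhaust $U(\ell_-,\ell_+)$, so a minimizer for $L=L_0$ minimizes $\hat J$ over $U(\ell_-,\ell_+)$. □

*Remark:* If $\ell_\pm>L_0$, the constrained and unconstrained problems have the same minimizers, and (2.4) is an equality.

## 5. The cost of concentration

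From now on, we consider the model case in a convex domain with $0\in\overline\Omega$. Then $x\cdot\hat n\ge0$ on $\partial\Omega$, where $\hat n$ is the outward normal. Let $\phi(t,x)$ be of class $C^2$, radial in $x$ and nondecreasing in $|x|$. Green's formula in (2.1) gives

$$\frac{\mathrm d}{\mathrm dt}\int_\Omega\phi\,p\,\mathrm dx\le\int_\Omega(\mathcal L_u\phi)\,p\,\mathrm dx,\qquad\mathcal L_u:=\partial_t+\Delta+u\cdot\nabla. \tag{5.1}$$

For $0<\varepsilon<1$ and $0<r\le\frac12$, define

$$E_\varepsilon(r)=\inf\Big\{\|u\|_{H^1}^2:\ u\in U,\ \int_{\Omega\cap\{|x|\ge r\}}G(u)(T)\,\mathrm dx\le\varepsilon\Big\}.$$

**Theorem 5.1.** *In this setting, there is a constant $C$, which may depend on $\varepsilon$ but not on $r$, such that*

$$C^{-1}\log(1/r)-C\le E_\varepsilon(r)\le C\log(1/r)\quad\text{if }n=3,\qquad E_\varepsilon(r)\le C\quad\text{if }n\ge4.$$

*Proof.* For $n=3$, every competitor satisfies $1-\varepsilon\le Cr^{3/2}\|G(u)(T)\|_2$. The lower bound therefore follows from Theorem 3.2.

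For the upper bounds, let $K\ge4(n+2)$ with $K\ge\sqrt K+T+1$. Put

$$\rho(t)=\frac{r^2}{\sqrt K}+T-t,\qquad u=-\frac{Kx}{|x|^2+\rho^2}.$$

Then $|u|+|\mathrm Du|\le CK(|x|^2+\rho^2)^{-1}$ on $\Omega_T$. Polar coordinates in $(\rho,x)\in\mathbb R^{n+1}$ give

$$\|u\|_{H^1}^2\le CK^2\int_{r^2/\sqrt K}^Cs^{n-4}\,\mathrm ds.$$

It remains to show that $u$ is a competitor for some $K$ independent of $r$.

Let $\zeta=|x|^4/(K\rho^2)$ and $\xi=|x|^2/(|x|^2+\rho^2)$. A calculation gives

$$\mathcal L_u\zeta=\frac{|x|^2}{K\rho^2}\Big(\frac{2|x|^2}\rho+4(n+2)-4K\xi\Big).$$

Where $\zeta\le1$, we have $|x|^2+\rho^2\le(\sqrt K+T+1)\rho\le K\rho$. There, the bracket is at most $4(n+2)-2K\xi$. It can be positive only if $\xi\le2(n+2)/K\le\frac12$, and then $|x|^2/\rho^2\le4(n+2)/K$. Hence

$$\mathcal L_u\zeta\le16(n+2)^2K^{-2}\quad\text{on }\{\zeta\le1\}.$$

Now take $\phi=1-(1-\zeta)_+^3$. As a function of $\zeta\ge0$, this is $C^2$ and concave, has slope in $[0,3]$, and is constant for $\zeta\ge1$. Therefore $\mathcal L_u\phi\le CK^{-2}$. Moreover, $\phi(0,\cdot)\le C/K$, and $\phi(T,x)=1$ for $|x|\ge r$. By (5.1), the terminal mass in $\{|x|\ge r\}$ is at most $C/K$. This is below $\varepsilon$ for large $K$. □

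*Remark:* For $s>1$, these controls satisfy $\|G(u)(T)\|_s\ge C^{-1}r^{-n(1-1/s)}$. Thus, for $n=3$, the square in (3.1) cannot be replaced by a smaller power. For $n\ge4$, no bound in terms of $\|u\|_{H^1}$ holds.

Also, Theorem 4.2 does not extend to all $\mathcal T\in L^2(\Omega)$, the class allowed in [13]. For $n=3$ and $\mathcal T=-1/|x|$, we get

$$\hat J(u)\le-(1-\varepsilon)/r+C\log(1/r)\to-\infty.$$

## 6. Condensation at the final time

In this section, we show that the restriction $n\le3$ in Theorem 4.2 is sharp. The terminal cost is built by successive perturbations, as in proofs of variational principles [5]. Each term is placed at a scale below which further concentration is almost free.

**Theorem 6.1.** *Consider the model case with $n\ge4$, $\Omega$ convex, $0\in\overline\Omega$ and $\beta=0$. Let $p_0$, $\gamma>0$ and $0<\varepsilon<1$ be given. There is a radially nondecreasing $\mathcal T\in C(\overline\Omega)$, smooth away from the origin, with the following property. If $(u_k)$ is a minimizing sequence for $\hat J$ in $U$, then every weak limit point $\mu$ of $G(u_k)(T)\,\mathrm dx$ satisfies*

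$$\mu(\{0\})\ge1-\varepsilon.$$

*In particular, $\hat J$ has no minimizer in $U$.*

*Proof.* **Step 1: Relaxation.** Let $\mathcal P(\overline\Omega)$ be the compact space of probability measures on $\overline\Omega$. Let $\mathcal K$ be the closure in $\mathcal P(\overline\Omega)\times[0,\infty)$ of

$$\Big\{\big(G(u)(T)\,\mathrm dx,\ \tfrac\gamma2\|u\|_{H^1}^2\big):u\in U\Big\}.$$

For bounded Borel functions $f\ge0$, put

$$V(f)=\inf_{(\mu,e)\in\mathcal K}\Big(\int f\,\mathrm d\mu+e\Big).$$

The map $V$ is monotone. For continuous $f$, the value $V(f)$ is the infimum of $\hat J$ with terminal cost $f$.

Choose a smooth nondecreasing function $\chi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Let $\chi_r(x)=\chi(|x|/r)$. As $r\downarrow0$, these functions increase to the indicator $\chi_0$ of $\{x\ne0\}$. We claim that, for continuous $f\ge0$ and $s\ge0$,

$$\lim_{r\downarrow0}V(f+s\chi_r)=V(f+s\chi_0). \tag{6.1}$$

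The inequality "$\le$" follows from monotonicity. For the converse, take $(\mu_r,e_r)\in\mathcal K$ within $r$ of the infimum $V(f+s\chi_r)$. The numbers $e_r$ are bounded, so a subsequence converges to some $(\mu,e)\in\mathcal K$. For every fixed $r'>0$,

$$\int(f+s\chi_{r'})\,\mathrm d\mu+e\le\lim_{r\downarrow0}V(f+s\chi_r).$$

Letting $r'\downarrow0$ proves (6.1).

By Theorem 5.1, we have $V(A\chi_r)\le A\varepsilon/4+C$, with $C$ independent of $A>0$ and $r$. In view of (6.1), we can fix $A$ so large that

$$V(A\chi_0)\le A\varepsilon/2. \tag{6.2}$$

**Step 2: The terminal cost.** Set $\mathcal T_0=0$ and $r_0=1$. Given $\mathcal T_k$ and $r_k$, use (6.1) to choose $0<r_{k+1}\le r_k/2$ with

$$V(\mathcal T_k+2^{-k}A\chi_{r_{k+1}})\ge V(\mathcal T_k+2^{-k}A\chi_0)-4^{-k}A\varepsilon/8. \tag{6.3}$$

Then let $\mathcal T_{k+1}=\mathcal T_k+2^{-k-1}A\chi_{r_{k+1}}$. The uniform limit $\mathcal T=A\sum_{j\ge1}2^{-j}\chi_{r_j}$ has the stated regularity. For every $k\ge0$,

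$$\mathcal T_k+2^{-k}A\chi_{r_{k+1}}+2^{-k-1}A(\chi_{r_{k+2}}-\chi_{r_{k+1}})\le\mathcal T\le\mathcal T_k+2^{-k}A\chi_0. \tag{6.4}$$

**Step 3: The atom.** Let $\mu$ be a limit point as in the statement. There is $e$ with $(\mu,e)\in\mathcal K$ and $\int\mathcal T\,\mathrm d\mu+e=V(\mathcal T)$. By (6.4),

$$V(\mathcal T_k+2^{-k}A\chi_{r_{k+1}})+2^{-k-1}A\int(\chi_{r_{k+2}}-\chi_{r_{k+1}})\,\mathrm d\mu\le V(\mathcal T)\le V(\mathcal T_k+2^{-k}A\chi_0).$$

Together with (6.3), this gives $\int(\chi_{r_{k+2}}-\chi_{r_{k+1}})\,\mathrm d\mu\le2^{-k}\varepsilon/4$. Summing over $k\ge0$, we obtain

$$\int(\chi_0-\chi_{r_1})\,\mathrm d\mu\le\varepsilon/2.$$

Finally, $A\chi_{r_1}\le\mathcal T\le A\chi_0$ and (6.2) give $\int\chi_{r_1}\,\mathrm d\mu\le\varepsilon/2$. Hence $\mu(\{x\ne0\})\le\varepsilon$.

A minimizer would give a constant minimizing sequence with an absolutely continuous terminal law, which is impossible. □

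## 7. Persistent condensation with polynomial data

The preceding cost is neither explicit nor smooth at the origin. We now show that condensation also occurs for elementary data.

**Theorem 7.1.** *Consider the model case with $n\ge5$, $\Omega=(0,1)^n$, $\mathcal T=0$ and $0<\gamma\le1$. Assume that, for some $0<\kappa\le n-4$,*

$$C_\beta^{-1}|x|^\kappa\le\beta(t,x)\le C_\beta|x|^\kappa.$$

*There are $C,\delta>0$, depending only on $n,T,\kappa$ and $C_\beta$, with the following property. If $(u_k)$ is a minimizing sequence for $\hat J$ in $U(\infty,0)$, then every weak limit point $\mu$ of $G(u_k)\,\mathrm dt\,\mathrm dx$ satisfies*

$$\mu([0,T]\times\{0\})\ge T-C\gamma^\delta.$$

*In particular, $\hat J$ has no minimizer in $U(\infty,0)$ if $\gamma$ is small.*

The total mass of $\mu$ is $T$. The theorem covers $\beta=x_1+\dots+x_n$ for $n\ge5$, and $\beta=|x|^2$ for $n\ge6$.

The idea is that mass which lingers at distance $\rho$ from the origin soon visits a ball of much smaller radius $r$. Keeping it there costs about $r^{n-4}$ and saves about $\rho^\kappa$. The difficulty is to insert such a trap into an unknown control without raising the cost of the remaining trajectories.

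We use the stochastic representation of (1.1). Let $\mathbb P_u$ be the law of the solution of

$$\mathrm dX_t=u(t,X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$$

with normal reflection in the cube and initial density $p_0$. It is obtained from reflected Brownian motion by Girsanov's theorem, and $X_t$ has density $G(u)(t)$. For smooth compactly supported $u$, this standard fact follows from Itô's formula and the backward equation. The general case follows by bounded a.e. approximation.

Radial $C^2$-functions that are constant for $|x|\ge1$ have zero normal derivative on every face. For them, Itô's formula has no boundary term. Every $u\in U(\infty,0)$ satisfies $x\cdot u\le0$. We define

$$\tau_r=\inf\{t:|X_t|\le r\}\wedge T.$$

**Lemma 7.2.** *In the setting of Theorem 7.1, let $u\in U(\infty,0)$ and $0<r<\rho\le\frac12$. Then*

$$\mathbb E_u\int_0^{\tau_r}\mathbf 1_{\{|X_t|\le\rho\}}\,\mathrm dt\le C\rho^nr^{2-n}.$$

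*Proof.* Choose a continuous $\eta$ with $\mathbf 1_{[0,\rho]}\le\eta\le\mathbf 1_{[0,2\rho]}$. For $|x|\ge r$, let

$$\phi(x)=\int_r^{|x|}s^{1-n}\int_s^\infty z^{n-1}\eta(z)\,\mathrm dz\,\mathrm ds.$$

Then $0\le\phi\le C\rho^nr^{2-n}$, $\Delta\phi=-\eta(|x|)$ and $u\cdot\nabla\phi\le0$. Moreover, $\phi$ is constant for $|x|\ge2\rho$. Itô's formula up to $\tau_r$, on the event $\{|X_0|>r\}$, gives the claim. □

The trap is a change of drift of Doob type; see [16, Chap. VIII].

**Lemma 7.3.** *In the setting of Theorem 7.1, let $0<r\le\frac12$. There is $v\in U(\infty,0)$, vanishing for $|x|\ge2r$, with $\|v\|_{H^1}^2\le Cr^{n-4}\log^2(1/r)$ and the following property. If $u,w\in U(\infty,0)$ agree for $|x|>r$, then*

$$F(w+v)\le\mathbb E_u\int_0^{\tau_r}\beta(t,X_t)\,\mathrm dt+Cr^\kappa. \tag{7.1}$$

*Proof.* **Step 1: Construction.** Let $g(x)=(4-|x|^2)_+^{2n}$. For $|x|\ge1$,

$$\Delta g=4n\,(4-|x|^2)_+^{2n-2}\big((5n-2)|x|^2-4n\big)\ge0.$$

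Let $N$ be the least positive even integer with $(2/3)^N\le r^{\kappa+3}$, so that $N\le C\log(1/r)$. Define

$$\psi(x)=e^{Ng(x/r)},\qquad v=2\nabla\log\psi=-\frac{8nN}{r^2}\Big(4-\frac{|x|^2}{r^2}\Big)_+^{2n-1}x.$$

Scaling gives $\|v\|_{H^1}^2\le CN^2r^{n-4}$. We have $\psi\ge1$, with equality for $|x|\ge2r$, and $\Delta\psi\ge0$ for $|x|\ge r$. Put $\tilde u=w+v$.

**Step 2: Before the trap is reached.** On $\{t<\tau_r\}$, we have $\tilde u-u=v$ along the path up to time $t$. Apply Girsanov's theorem, and Itô's formula for $\log\psi$ under $\mathbb P_u$. On this event, the density of $\mathbb P_{\tilde u}$ with respect to $\mathbb P_u$ up to time $t$ equals

$$\exp\Big(\frac1{\sqrt2}\int_0^tv\cdot\mathrm dW-\frac14\int_0^t|v|^2\,\mathrm ds\Big)=\frac{\psi(X_t)}{\psi(X_0)}\exp\Big(-\int_0^t\frac{\Delta\psi+u\cdot\nabla\psi}{\psi}\,\mathrm ds\Big).$$

All components of $u$ and $\nabla\psi$ are nonpositive, so $u\cdot\nabla\psi\ge0$. The density is therefore at most $1$ if, in addition, $|X_t|\ge2r$. Consequently,

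$$\mathbb E_{\tilde u}\int_0^{\tau_r}\beta\,\mathbf 1_{\{|X_t|\ge2r\}}\,\mathrm dt\le\mathbb E_u\int_0^{\tau_r}\beta\,\mathrm dt. \tag{7.2}$$

**Step 3: After the trap is reached.** For $\phi=(2|x|/(3r))^N$, we have

$$\mathcal L_{\tilde u}\phi=N\phi\,|x|^{-2}(N+n-2+x\cdot\tilde u).$$

This is nonpositive for $r\le|x|\le3r/2$, where $x\cdot\tilde u\le-8nN$. For $|x|\le r$, it is at most $N(N+n)(2/3)^Nr^{-2}$. We apply Itô's formula from $\tau_r$ until $|X|$ reaches $3r/2$ or the time reaches $T$. This gives

$$\mathbb P_{\tilde u}\Big(\tau_r<T,\ \max_{[\tau_r,T]}|X|\ge\tfrac{3r}2\Big)\le(2/3)^N\big(1+TN(N+n)r^{-2}\big)\le Cr^\kappa.$$

Thus the times $t>\tau_r$ with $|X_t|\ge2r$ contribute at most $Cr^\kappa$ to $F(\tilde u)$. The times with $|X_t|<2r$ also contribute at most $Cr^\kappa$, by the upper bound on $\beta$. Adding (7.2) proves (7.1). □

*Proof of Theorem 7.1.* After passing to a subsequence, we may assume $G(u_k)\,\mathrm dt\,\mathrm dx\rightharpoonup\mu$. Put

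$$\vartheta=\frac{2n+1}{2n+2}\,\kappa,\qquad Z_r=\{(t,x)\in\Omega_T:|x|<r\},$$

and define

$$e(r)=\limsup_{k\to\infty}\gamma\|u_k\|_{H^1(Z_r)}^2,\qquad S_k(r)=\mathbb E_{u_k}\int_{\tau_r}^T\beta(t,X_t)\,\mathrm dt.$$

Comparison with the zero control gives $e(1)\le C$.

**Step 1: Replacement near the origin.** To control the interaction of the trap with $u_k$, we use the classical method of harmonic replacement [10]. For $r\le\frac12$, let $w_k$ minimize the $H^1$-norm among the functions that equal $u_k$ a.e. outside $Z_r$.

Truncating each component to $[-\|u_k\|_\infty,0]$ does not increase the norm, so $w_k\in U(\infty,0)$. By orthogonality and minimality,

$$\|u_k\|_{H^1}^2=\|w_k\|_{H^1}^2+\|u_k-w_k\|_{H^1}^2,\qquad\|w_k\|_{H^1(Z_R)}\le\|u_k\|_{H^1(Z_R)}\quad(R\ge r). \tag{7.3}$$

Reflect $w_k$ evenly in the planes $x_i=0$, $t=0$ and $t=T$. We obtain a smooth solution of $\Delta_{t,x}w_k=w_k$ in $\mathbb R\times\{|x|<r\}$ that is periodic in $t$. The function $|w_k|^2+|\mathrm Dw_k|^2$ is subharmonic there, so its integral over a period is subharmonic in $x$. Monotonicity of mean values gives

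$$\|w_k\|_{H^1(Z_{\sigma r})}^2\le\sigma^n\|w_k\|_{H^1(Z_r)}^2,\qquad0<\sigma<1. \tag{7.4}$$

**Step 2: Decay of the energy.** Let $v$ be given by Lemma 7.3. Since $\vartheta<\kappa\le n-4$, we have $r^\kappa+\|v\|_{H^1}^2\le Cr^\vartheta$. As $(u_k)$ is minimizing, $\hat J(u_k)\le\hat J(w_k+v)+o(1)$. By (7.1) and (7.3),

$$S_k(r)+\frac\gamma2\|u_k-w_k\|_{H^1}^2\le Cr^\kappa+\gamma\langle w_k,v\rangle_{H^1}+\frac\gamma2\|v\|_{H^1}^2+o(1).$$

Since $v$ vanishes outside $Z_{2r}$ and $\gamma\le1$, this implies

$$\limsup_{k\to\infty}\Big(S_k(r)+\frac\gamma2\|u_k-w_k\|_{H^1}^2\Big)\le Cr^\vartheta+C\sqrt{e(2r)\,r^\vartheta}. \tag{7.5}$$

Combining (7.3)–(7.5) with Young's inequality, we find

$$e(\sigma r)\le3\sigma^ne(2r)+C_\sigma r^\vartheta.$$

Fix $\sigma$ with $3\sigma^n\le\frac12(\sigma/2)^\vartheta$, and let $R_j=(\sigma/2)^j$. The numbers $z_j=e(R_j)R_j^{-\vartheta}$ satisfy $z_{j+1}\le z_j/2+C$ and are therefore bounded. Since $e$ is nondecreasing, $e(r)\le Cr^\vartheta$ for $r\le1$. Returning to (7.5), we obtain

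$$\limsup_{k\to\infty}S_k(r)\le Cr^\vartheta. \tag{7.6}$$

**Step 3: Small annuli carry little mass.** For $\rho\le\frac12$, let $A_\rho=\{x\in\overline\Omega:\rho/3<|x|<\rho\}$ and $r=\rho^{1+1/n}$. We split the time spent in $A_\rho$ at $\tau_r$. The set $A_\rho$ is relatively open, and $\beta\ge C^{-1}\rho^\kappa$ on it. Hence Lemma 7.2 and (7.6) give

$$\mu([0,T]\times A_\rho)\le C\rho^nr^{2-n}+C\rho^{-\kappa}r^\vartheta=C\rho^{1+2/n}+C\rho^{\kappa/(2n)}.$$

Summing over the annuli $A_{2^{-j}\rho}$, $j\ge0$, yields

$$\mu(\{0<|x|<\rho\})\le C\rho^{\kappa/(2n)}. \tag{7.7}$$

The constant is independent of $\gamma\le1$.

**Step 4: The remaining mass.** Consider the admissible control $u=-Kx$ with $K=\gamma^{-1/4}$. Inequality (5.1) with $\phi=|x|^2$ gives

$$\int_{\Omega_T}|x|^2G(u)\,\mathrm dt\,\mathrm dx\le C/K.$$

Using Hölder's inequality when $\kappa<2$, we conclude that

$$\inf_{U(\infty,0)}\hat J\le CK^{-\min\{1,\kappa/2\}}+C\gamma K^2\le C\gamma^{\delta_1},\qquad\delta_1=\min\{2,\kappa\}/8.$$

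Therefore $\int|x|^\kappa\,\mathrm d\mu\le C\gamma^{\delta_1}$. Together with (7.7), this gives

$$\mu(\{x\ne0\})\le C\rho^{\kappa/(2n)}+C\rho^{-\kappa}\gamma^{\delta_1}.$$

The choice $\rho=\frac12\gamma^{\delta_1/(2\kappa)}$ proves the estimate with $\delta=\delta_1/(4n)$. If $C\gamma^\delta<T$, then $\mu$ is not absolutely continuous, so no minimizer exists. □

We conclude by returning to the constrained problems of [13].

**Corollary 7.4.** *Let $u^L$ minimize $\hat J$ either over $U(L,L)$ with the data of Theorem 6.1, or over $U(L,0)$ with the data of Theorem 7.1 and $C\gamma^\delta<T$. As $L\to\infty$, the controls stay bounded in $H^1$, but*

$$\|u^L\|_\infty\to\infty\qquad\text{and}\qquad\sup_{t\in[0,T]}\|G(u^L)(t)\|_{L^s(\Omega)}\to\infty\quad\text{for every }s>1.$$

*Proof.* The $H^1$-bound is Lemma 2.1 c). Along every sequence $L\to\infty$, the controls form a minimizing sequence for the limiting problem. An $L^s$-bound on the states along a subsequence would produce an absolutely continuous limit, contrary to Theorem 6.1 or 7.1. A bound on $\|u^L\|_\infty$ would give such a bound with $s=2$. □

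## 8. Conclusion

For bounded costs that do not depend on the control, constant box constraints can be removed from FP ensemble problems with an $H^1$-cost, for all data, exactly when $n\le3$. From dimension four on, an ensemble can be concentrated at bounded cost, and there are continuous terminal costs for which this is optimal. From dimension five on, a linear running cost suffices, given a sign constraint and a small control weight. Any relaxation that contains the limits of minimizing sequences in these examples must admit measure-valued states.

We have not decided whether condensation can be optimal for smooth data when $n=4$, or whether the sign constraint in Theorem 7.1 can be dropped.
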